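# Recall from Weak Probes in Sparse Directed Neural Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A network of $n$ neurons stores $m$ random memories by the outer-product algorithm, and each directed link is then retained independently with probability $p$. Venkatesh showed that about $(1-2\rho)^2pn/(2\log pn^2)$ memories can be recalled in one synchronous step from probes with a fixed error probability $\rho<1/2$, provided that $pn\ge\log^\gamma n$ for some $\gamma>3$. We show that $O(\log n/\log\log n)$ synchronous steps remove both the factor $(1-2\rho)^2$ and this restriction on the degree. They also allow $\rho$ to approach $1/2$: *if $pn\ge1$, $(1-2\rho)^2n\to\infty$, and $m\le\min\{pn/(2\log pn^2),\,K(1-2\rho)^2n\}$ for any fixed $K$, then with probability tending to one every memory is recalled exactly from its random probe.* The conditions on the probe do not involve $p$. For two or more memories the condition $(1-2\rho)^2n\to\infty$ is necessary. The main tool is an inequality that compares the network with one whose links are redrawn at every step.**

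*Index Terms*—**Associative memory, error correction, outer-product algorithm, random digraph, robustness.**

## I. Introduction

### A. The Problem

Cutting links in an associative memory may reduce the number of memories that are stable. It may also reduce the amount of noise from which they can be recovered. We ask whether the second loss need occur.

For the fully connected model of Hopfield [2], McEliece *et al.* [3] found that about $(1-2\rho)^2n/(4\log n)$ memories can all be recalled in one step from a fraction $\rho$ of random errors. Burshtein [4] showed that iteration removes the factor $(1-2\rho)^2$ for fixed $\rho<1/2$. Venkatesh [1] retained each link with probability $p$. He proved that about $pn/(2\log pn^2)$ memories are stable, and that $(1-2\rho)^2$ times as many are recalled in one step if $\rho$ is fixed and $pn\ge\log^\gamma n$, $\gamma>3$.

Komlós and Paturi [5], [6] treated a small fixed fraction of worst case errors on complete graphs and on graphs with a spectral gap. Löwe and Vermet [7] obtained such a result for undirected random graphs with $pn\ge C\log^2n$, at a small constant times $pn/\log n$ memories. All of these results start from a probe whose correlation with the memory is bounded away from zero. Our main result, for the directed model of [1], lets this correlation vanish.

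*Suppose that $pn\ge1$ and $m\le pn/(2\log pn^2)$. If $(1-2\rho)^2n\to\infty$ and $m=O((1-2\rho)^2n)$, then with probability tending to one all $m$ memories are recalled exactly from random probes in $O(\log n/\log\log n)$ synchronous steps.*

For example, a network of average degree $\log^4n$ holds $(1/2-o(1))\log^3n$ memories, and it recalls them from about $n/2-\sqrt n\log^{3/2}n$ random errors.

The difficulty is that spectral bounds of the kind used in [6], [7] lose sight of any correlation below $\sqrt{m/pn}$. We have to follow one of order $\sqrt{m/n}$, through a growing number of steps that all use the same links.

Several ideas in the proof have earlier sources. Gaussian recursions for the correlation appear in Derrida, Gardner, and Zippelius [8], for extremely diluted networks, and in Amari and Maginu [9]. The amplification of a small bias at each step is the mechanism behind a conjecture of Benjamini *et al.* [10] on majority dynamics, which is essentially the case $m=1$. Goel and Sah [11] recently proved that conjecture for undirected graphs of polynomial degree. Conditioning on the history of an iteration is a familiar device, as in Bolthausen [12]. The comparison inequality in Lemma 2 and its use in Lemma 3 are, to our knowledge, new.

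*Notation:* Let $\mathbb B=\{-1,1\}$ and $[n]=\{1,\dots,n\}$. Logarithms are natural. We write $|\cdot|$ for Euclidean norm, operator norm, or cardinality, and $\|y\|=|y|/\sqrt n$ for $y\in\mathbb R^n$. The positive constants $c,C$ may change from line to line, and in Section III they may depend on $K$. The variable $Z$ is standard normal, and $n$ is always large. We put $t_n=C_0\log n/\log\log n$, where $C_0$ is a sufficiently large absolute constant.

### B. The Setting

The link from neuron $j$ to neuron $i$ is present if $\pi_{ij}=1$. The $\pi_{ij}$, $(i,j)\in[n]^2$, are independent Bernoulli variables of mean $p$. Given a weight matrix $W$, a synchronous step maps $x\in\mathbb B^n$ to
$$T(x)=\operatorname{sgn}(Wx),\qquad \operatorname{sgn}0=1 .$$
The parameters $p$, $m$, and $\rho$ may depend on $n$. We write
$$d=pn,\qquad g=\sqrt{d/m},\qquad b=1-2\rho\in(0,1].$$

### C. The Algorithm

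The memories $u^1,\dots,u^m$ are independent, uniform in $\mathbb B^n$, and independent of the links. They form the columns of a matrix $U$, whose rows we call $\xi_1,\dots,\xi_n$. The weights before and after damage are
$$\hat W=UU^{\mathsf T}-mI,\qquad w_{ij}=\pi_{ij}\hat w_{ij}.$$
Thus $\hat w_{ii}=0$ and $|\hat w_{ij}|\le m$. The *overlap vector* of a state $x$ is $M(x)=U^{\mathsf T}x/n\in\mathbb R^m$.

## II. Stable Memories

A memory $u=u^\alpha$ is *stable* if $T(u)=u$. For this it suffices that every margin $X_i=u_i(Wu)_i$ be positive. If neuron $i$ receives $D$ links from other neurons, then $X_i$ is $D$ plus a sum of $D(m-1)$ independent random signs. As in [1, Lemma 1], for $r\ge0$,
$$P\{X_i\le y\}\le e^{ry-p(n-1)\varphi(r)},\qquad \varphi(r)=1-e^{-r}\cosh^{m-1}r. \tag{1}$$
Put $I_m=\sup_{r\ge0}\varphi(r)$. Then
$$P\{u\text{ is not stable}\}\le ne^{-p(n-1)I_m},\qquad \frac1{2m}\le I_m\le\frac2m. \tag{2}$$
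The lower bound on $I_m$ follows from $r=1/m$ and $\cosh r\le e^{r^2/2}$. The upper bound is trivial for $m\le2$. For $m\ge3$ the supremum is attained at $r=\operatorname{artanh}(1/(m-1))\le2/m$, and $\varphi(r)\le r$.

Take $L=m$ for statements about all memories and $L=1$ for statements about most memories. Our load condition is
$$pnI_m\ge0.99\log(nL). \tag{3}$$
It covers both capacity ranges of [1, Theorem 1]. By (2) it implies
$$d\ge\tfrac13m\log n, \tag{4}$$
so that $g\to\infty$, $m=o(n)$, and Lemma A2 applies.

*Theorem 1:* There is an absolute constant $\delta_0>0$ with the following property. Assume (3) and fix $\alpha$. With probability $1-o(1/L)$, the state $T(u^\alpha)$ is a fixed point, and
$$T^t(x)=T(u^\alpha)$$
for all $t\ge t_n/2$ and all $x$ within Hamming distance $\delta_0n$ of $u^\alpha$.

*Remarks:* Under (3), stability therefore brings a linear radius of attraction with it, even when the degree is of order $\log n$. The contraction argument below follows Komlós and Paturi [5], [6]. To reach the edge of stability we treat the neurons of small margin separately.

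*Proof:* Let $\eta=1/2000$. Choose $r\le5/m$ with $\varphi(r)\ge0.99I_m$; take the maximizer if $m\ge3$, and $r=5/m$ otherwise. Then $2\eta dr\le0.01dI_m$, and (1) and (3) give
$$P\{X_i\le2\eta d\}\le e(nL)^{-0.97}\le\frac{en^{0.06}}{nL}. \tag{5}$$
Let $V=\{i:X_i\le\eta d\}$. By Markov's inequality, $|V|\le n^{0.07}$ with probability $1-o(1/L)$. Put $H_i=\sum_{j\in V}|w_{ij}|$.

*Lemma 1:* With probability $1-o(1/L)$, we have $H_i\le\eta d/4$ for every $i$, and each $i\in V$ satisfies $H_i=0$ or $2H_i<|X_i|$.

*Proof:* Suppose first that $d<\sqrt n$. The set $V\setminus\{i\}$ is determined by $U$ and the rows of $\pi$ other than row $i$. When its size is at most $n^{0.07}$, it sends five or more links to $i$ with conditional probability at most $(pn^{0.07})^5\le n^{-2.15}$. A union bound gives $H_i\le4m\le\eta d/4$ for all $i$.

Setting $\pi_{ij}=1$ changes $X_i$ by at most $m\le\eta d$. Hence, given $U$ and the other rows, the event $\{i\in V,\ \pi_{ij}=1\}$ has probability at most $pP\{X_i\le2\eta d\mid U\}$. Sum over $j\in V\setminus\{i\}$ and over $i$, and use (5). The probability that $|V|\le n^{0.07}$ and some $i\in V$ has $H_i\neq0$ is $O(n^{-0.37}/L)$.

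Suppose next that $d\ge\sqrt n$. By Lemma A2 c) and (4), when $|V|\le n^{0.07}$,
$$2H_i\le Cn^{0.07}\sqrt{m\log n}\le\Delta:=C'n^{-0.18}d .$$
Given $D$, the point masses of $X_i$ on its lattice of span two are nondecreasing up to $D$. Comparing the intervals $[-\Delta,\Delta]$ and $(\Delta,\eta d]$ gives
$$P\{|X_i|\le\Delta\}\le C(\Delta/d)P\{X_i\le\eta d\}+P\{D<\eta d\}.$$
The last term is at most $e^{-cd}$. By (5), the sum over $i$ is $O(n^{-0.12}/L)$. □

We work on the events of Lemmas 1 and A2. For a state $x$, let $S$ be the set of neurons outside $V$ at which $x$ differs from $u$. Let $S'$ be the corresponding set for $T(x)$, and let $y$ equal $u$ on $S$ and zero elsewhere. If $i\in S'$, then
$$0\ge u_i(Wx)_i\ge X_i-2H_i-2|(Wy)_i|,$$
so $|(Wy)_i|\ge\eta d/4$. Write $W=pUU^{\mathsf T}-pmI+(W-p\hat W)$. For nonempty $S$, Lemma A2 gives
$$|S'|\le\frac{16|Wy|^2}{\eta^2d^2}\le C|S|\left(\frac md+\frac{|S|}n\log\frac{en}{|S|}\right).$$
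If $|S|\le\delta_0n$ with $\delta_0$ small, each step at least halves $|S|$. After $O(\log\log n)$ steps, each further step multiplies $|S|$ by at most $C/\log n$. Thus $S$ is empty within $t_n/2-1$ steps.

When $S$ is empty, Lemma 1 shows that $(Wx)_i$ and $(Wu)_i$ have the same sign for every $i$, so $T(x)=T(u)$. This applies in particular to $x=T(u)$, which differs from $u$ only on $V$. □

## III. Error Correction

The probe $\hat u^\alpha$ is obtained by reversing each component of $u^\alpha$ with probability $\rho=(1-b)/2$, independently of everything else.

*Definition 1:* The memory $u^\alpha$ is *recalled* if $T^t(\hat u^\alpha)=u^\alpha$ for all $t\ge t_n$.

A memory that is recalled must be stable. Our main theorem provides the converse.

*Theorem 2:* Fix $K>0$ and suppose that
$$b^2n\to\infty,\qquad m\le Kb^2n. \tag{6}$$
If (3) holds, then for each $\alpha$, with probability $1-o(1/L)$,
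$$T^t(\hat u^\alpha)=T(u^\alpha)\qquad\text{for all }t\ge t_n .$$
In particular, under (6) the following hold for fixed $0<\epsilon<1$.

a) If $nme^{-p(n-1)I_m}\le\epsilon$, then all $m$ memories are recalled with probability at least $1-\epsilon-o(1)$. If $pn\ge1$ and $m\le pn/(2\log pn^2)$, this probability tends to one.

b) If $ne^{-p(n-1)I_m}\le\epsilon$, then the expected number of memories recalled is at least $(1-\epsilon-o(1))m$.

*Remarks:* Since $I_m\ge1/2m$, the bounds that [1, Theorem 1] proves for mere stability now hold for recall from any probe satisfying (6). In contrast with [1, Theorem 2], we use more than one step.

Some condition like (6) is unavoidable. Suppose that $2\le m\le n$ and that a given memory is recalled with probability tending to one. Given $U$, the laws of two probes have Bhattacharyya coefficient at least $(1-b^2)^{n/2}$. Any rule for telling them apart therefore has error probabilities summing to at least $(1-b^2)^n/2$, which forces $b^2n\to\infty$. Fano's inequality, with the channel capacity $b^2/2+O(b^4)$, further forces $b^2n\ge(2-o(1))\log m$.

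Consequently (6) is best possible for bounded $m\ge2$. Under (3), $m$ is bounded whenever $pn=O(\log n)$. For $m\ge2$ and $pn=n^{o(1)}$ in the range of a), with failure probability tending to zero, the smallest correlation from which recall is possible is $n^{-1/2+o(1)}$.

*Proof:* Parts a) and b) follow from the first assertion and (2). For the last claim in a), note that $nme^{-p(n-1)I_m}\le(1+o(1))m/d\to0$ in that range.

To prove the first assertion, take $\alpha=1$ and put $x^0=\hat u^1$, $x^{t+1}=T(x^t)$, and $M^t=M(x^t)$. Call an event *likely* if its probability is $1-o(1/m)$. By Theorem 1, it is enough to show that $x^t$ is likely to be within distance $\delta_0n$ of $u^1$ at some time $t\le t_n/2$.

We may pass to subsequences freely. We assume that $p\to p_0$ and $(m-1)/b^2n\to\kappa^2$, and we work on the event of Lemma A2. An $o(1)$ inside an event denotes a quantity whose norm is bounded by a deterministic null sequence. Note that $m^2e^{-cb^2n}\to0$ for each $c>0$.

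Given $x^0$, the overlaps $M^0_\beta$, $\beta\ge2$, are independent averages of $n$ random signs. Put $v_1=0$ and $v_\beta=M_\beta^0/b$ for $\beta\geq2$, and let $e_1$ be the first unit vector. By the inequalities of Hoeffding and Bernstein, it is likely that
$$M^0=b(e_1+v+o(1)),\qquad |v|=\kappa+o(1),\qquad \max_\beta|v_\beta|=o(1). \tag{7}$$

The rest of the proof has three parts. We compare each step with a step on fresh links, show that a small overlap vector is multiplied by a scalar, and then follow the last few nonlinear steps.

Let $W'$ be the weight matrix formed from the same memories and an independent copy of the links. Averaging over that copy only, define
$$R(x)=E'\operatorname{sgn}(W'x),\qquad \nu^t=x^t-R(x^{t-1})\quad(t\ge1).$$

*Lemma 2:* Fix $U$, $x^0$, $y\in\mathbb R^n$, and $k\ge d\ge1$. With probability at least $1-2ne^{-k}$ over the links,
$$|y^{\mathsf T}\nu^t|/n\le10\cdot2^t\,\|y\|\sqrt{k/n},\qquad 1\le t\le n.$$

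*Proof:* Assume $\|y\|=1$. The sets $J_i=\{j:\pi_{ij}=1\}$ are independent and identically distributed. Let $J$ be a further independent copy, and put $f_i(J,x)=\operatorname{sgn}\sum_{j\in J}\hat w_{ij}x_j$. Let $\mathcal F_l$ be generated by $x^1,\dots,x^l$, and define the cells
$$\mathcal C_i^l=\{J:f_i(J,x^{t-1})=x_i^t\text{ for }1\le t\le l\},\qquad P_i^l=P_J\{\mathcal C_i^l\}.$$
A given history occurs exactly when $J_i\in\mathcal C_i^l$ for every $i$. Hence, given $\mathcal F_l$, the $J_i$ remain independent, and $J_i$ has the law of $J$ conditioned on $\mathcal C_i^l$.

Step $l$ splits $\mathcal C_i^{l-1}$ into at most two parts. It selects one of them with probability proportional to its measure, independently for different $i$. Therefore
$$E[1/P_i^l\mid\mathcal F_{l-1}]\le2/P_i^{l-1}. \tag{8}$$

Let $R_i^l(x)=E_J[f_i(J,x)\mid J\in\mathcal C_i^l]$. Then $R_i^0=R_i$ and $R_i^t(x^{t-1})=x_i^t$. Telescoping gives
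$$|y^{\mathsf T}\nu^t|\le\sum_{l=1}^t\Gamma_l,\qquad \Gamma_l=\max_{x\in\mathbb B^n}\Big|\sum_iy_i\big(R_i^l(x)-R_i^{l-1}(x)\big)\Big|.$$

Put $Q_l=\sum_i\min(y_i^2/P_i^l,\,n/k)$, so that $Q_0\le n$. Condition on $\mathcal F_{l-1}$. The terms of $kQ_l/n$ are independent and lie in $[0,1]$, and (8) gives $EQ_l\le2Q_{l-1}$. Thus $Ee^{kQ_l/n}\le e^{2(e-1)kQ_{l-1}/n}$. Except with probability $e^{-k}$,
$$Q_l\le4Q_{l-1}+n. \tag{9}$$

Call $i$ *heavy* if $y_i^2/P_i^{l-1}>n/k$, and *light* otherwise. There are at most $kQ_{l-1}/n$ heavy indices. By the Cauchy–Schwarz inequality they contribute at most $2\sqrt{kQ_{l-1}}$ to $\Gamma_l$.

Let $\Gamma_l'$ be the maximum with the sum restricted to light indices. We have $R_i^l(x)-R_i^{l-1}(x)=E_J[\Delta_i(J)f_i(J,x)]$, where
$$\Delta_i(J)=\frac{1\{J\in\mathcal C_i^l\}}{P_i^l}-\frac{1\{J\in\mathcal C_i^{l-1}\}}{P_i^{l-1}} .$$
For fixed $J$, the variables $\Delta_i(J)$ are conditionally independent and centered. Also $E_J\Delta_i(J)^2=1/P_i^l-1/P_i^{l-1}$, whose conditional mean is at most $1/P_i^{l-1}$ by (8).

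Now move the maximum over $x$ inside $E_J$. For fixed $J$, the vector $(f_i(J,x))_i$ takes at most $2^{|J|}$ values, since it depends only on the components of $x$ in $J$. Lemma A1 d) and the Cauchy–Schwarz inequality give
$$E[\Gamma_l'\mid\mathcal F_{l-1}]\le2\sqrt{2(d+1)\log2}\,\Big(\sum_{i\text{ light}}\frac{y_i^2}{P_i^{l-1}}\Big)^{1/2}\le4\sqrt{dQ_{l-1}} .$$
Changing $x_i^l$ changes $\Gamma_l'$ by at most $2|y_i|$. By McDiarmid's inequality, except with probability $e^{-k}$,
$$\Gamma_l\le6\sqrt{kQ_{l-1}}+\sqrt{2kn}. \tag{10}$$
If (9) and (10) hold for all $l\le n$, then $Q_{l-1}\le4^ln/3$ and $\Gamma_l\le5\cdot2^l\sqrt{kn}$. Summing over $l$ proves the lemma. □

Apply Lemma 2 with $k=Cd$ to $y=Uw$, where $w$ ranges over a $\frac12$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points. For $t=1$, apply Hoeffding's inequality to the same vectors. Since $\sqrt{d/n}=g\sqrt{m/n}\le\sqrt K\,gb$, it is likely that
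$$|U^{\mathsf T}\nu^1|/n\le Cb,\qquad |U^{\mathsf T}\nu^t|/n\le C2^tgb\quad(t\le n). \tag{11}$$
The factor $2^t$ will be outweighed by the growth of the overlap.

*Lemma 3:* Suppose that $p\to0$. There is a deterministic $\gamma$, with $\gamma/g$ between two positive absolute constants, for which the following holds. Put $b_t=\gamma^tb$, and let $\tau\ge1$ be any deterministic sequence with $gb_{\tau-1}\to0$. Then $\tau\le t_n/4$, and it is likely that
$$M^\tau=b_\tau(e_1+v+o(1)).$$

*Proof:* We first derive a formula for $R$. Let $s=2$ if $m$ is even and $s=1$ otherwise. All weights are multiples of $s$, and for $h\in s\mathbb Z$,
$$\operatorname{sgn}h=\frac s\pi\int_0^{\pi/s}\Big[\sin(\theta h)\cot\frac{s\theta}2+\cos(\theta h)\Big]d\theta .$$
All integrals below are over this interval.

Write $1-p+pe^{\mathrm iy}=e^{-\zeta(y)+\mathrm i\chi(y)}$. For $p\le1/4$, the function $\zeta$ is even and comparable to $p(1-\cos y)$, and $|\zeta'|\le Cp$. The function $\chi$ is odd, $\chi'(0)=p$, and its third and fourth derivatives are $O(p)$. Hence $\chi(y)=py+py^3\omega(y)$, where $\omega$ is even and $|\omega|,|\omega'|\le C$.

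The characteristic function of $(W'x)_i$ is thus $e^{-\ell_i(\theta)+\mathrm i\Phi_i(\theta)}$, where
$$\ell_i(\theta)=\sum_j\zeta(\theta\hat w_{ij}),\qquad \Phi_i(\theta)=\theta d\,(UM(x))_i-\theta pm\,x_i+d\,\theta^3m^{3/2}(B_\theta x)_i$$
and $(B_\theta)_{ij}=n^{-1}(\hat w_{ij}/\sqrt m)^3\omega(\theta\hat w_{ij})$. The function $\ell_i$ does not depend on $x$. Put $z_i=(s/\pi)\int e^{-\ell_i}d\theta\in[0,1]$, a term that accounts for ties. Then
$$R_i(x)-z_i=\frac s\pi\int e^{-\ell_i}\Big[\sin\Phi_i\cot\frac{s\theta}2+\cos\Phi_i-1\Big]d\theta. \tag{12}$$

Let $\mu(\theta)=\min(1,m\theta^2)$. The mean $\ell=E\ell_i$ is comparable to $d(1-\cos^m\theta)$, and hence to $d\mu$, on $[0,\pi/s]$. Given $\xi_i$, the terms of $\ell_i$ with $j\ne i$ are independent and identically distributed, with $q$th moments at most $C_q(p\mu)^q$. Apply Lemma A1 c) on a grid of mesh $n^{-4}$, and interpolate using derivative bounds of order $n^2$. It is likely that $|\ell_i-\ell|\le n^{-1/3}d\mu+n^{-1}$ for all $i$ and $\theta$. Consequently,
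$$e^{-\ell_i}\le Ce^{-cd\mu},\qquad |e^{-\ell_i}-e^{-\ell}|\le Cn^{-1/3}e^{-cd\mu}.$$
Since $m\le d$, we also have
$$\int\theta^ke^{-cd\mu}\,d\theta\le C_k(dm)^{-(k+1)/2}. \tag{13}$$
Define
$$\gamma=\frac{sd}\pi\int e^{-\ell(\theta)}\,\theta\cot\frac{s\theta}2\,d\theta .$$
Then $\gamma\le Cg$ by (13). The range $\theta\le(dm)^{-1/2}$ shows that $\gamma\ge cg$. Both constants are absolute.

We next linearize (12). Let $M=M(x)$ and $y=UM$, and suppose that $g|M|\le q\le1$. We make three replacements and bound the cost of each by (13).

- The bracket in (12) is Lipschitz in $\Phi_i$ with constant $C/\theta$. By Minkowski's inequality, replacing $\Phi_i$ by $\theta d\,y_i$ costs at most $C(gm/n+d^{-1/2}\sup_\theta\|B_\theta x\|)$ in the norm $\|\cdot\|$.
- Replacing the bracket by its linear part then costs at most $C\min(g|y_i|,g^2y_i^2)$ in component $i$.
- Replacing $\ell_i$ by $\ell$ costs at most $Cn^{-1/3}g|y_i|$ in component $i$.

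To bound the second cost, let $S=\{i:|y_i|>q^{-1/2}|M|\}$. Since $\|y\|\le2|M|$, we have $|S|\le4qn$. Outside $S$ we have $g^2y_i^2\le q^{1/2}g|y_i|$. On $S$, Lemma A2 b) gives $n^{-1}\sum_{i\in S}y_i^2\le C(m/n+q^{1/2})|M|^2$. Altogether,
$$\|R(x)-z-\gamma UM\|\le Cg|M|\Big(q^{1/4}+\sqrt{m/n}+n^{-1/3}\Big)+\frac{Cgm}n+\frac C{\sqrt d}\sup_\theta\|B_\theta x\|. \tag{14}$$

To control the last term along the trajectory, decompose
$$x^0=r^0+\nu^0,\quad r^0=bu^1;\qquad x^t=z+r^t+\nu^t,\quad r^t=R(x^{t-1})-z\quad(t\ge1).$$
By Lemma A2 c), each row $y$ of $nB_\theta$ has $\|y\|\le C$. The symmetric matrix $B_\theta$ therefore has bounded absolute row sums, so $|B_\theta|\le C$. We claim that it is likely that, for all $\theta$ and $0\le t\le n$,
$$\|B_\theta\nu^t\|\le C2^tgb,\qquad \|B_\theta z\|\le Cgb,\qquad |U^{\mathsf T}z|/n\le Cb. \tag{15}$$

The entries of $nB_\theta$ have derivatives $O(m^{5/2})$, so it suffices to take $\theta$ on the grid above. This leaves $O(n^5)$ rows to test. For $t\ge1$, apply Lemma 2 with $k=Cd$. For $t=0$, apply Hoeffding's inequality, since the components of $\nu^0$ are independent and centered given $U$.

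For the bounds on $z$, multiply the rows $\xi_j$ by independent random signs $\varepsilon_j$. This preserves the law of $U$, the vector $z$, the matrix $U^{\mathsf T}U$, and the row norms of $B_\theta$. It multiplies $(B_\theta)_{ij}$ by $\varepsilon_i\varepsilon_j$. Hoeffding's inequality in the $\varepsilon_j$, with a net for $U^{\mathsf T}z$, completes the proof of (15).

Since $gb\ge\sqrt{p/K}$, the hypothesis on $\tau$ gives $\gamma^{\tau-1}\le\sqrt{K/p}$. Together with $\gamma^2\ge c\log n$, this yields
$$\tau\le t_n/4,\qquad \tau\le C\log(e/p). \tag{16}$$

Let $D=2+\sqrt K$, so that $|M^0|\le Db$. We prove by induction that, for $t\le\tau$,
$$|M^t-\gamma^tM^0|\le b_t,\qquad \|r^t\|\le(2D+3)b_t. \tag{17}$$
This is clear at $t=0$. Suppose that it holds up to some $t<\tau$. By (15), $\sup_\theta\|B_\theta x^t\|\le C(b_t+2^tgb)$. Apply (14) with $q=(D+1)gb_t$, and use $m/n\le Cb\sqrt{m/n}$. We obtain
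$$\|r^{t+1}-\gamma UM^t\|\le Cb_{t+1}\epsilon_t,\qquad \epsilon_t=(gb_t)^{1/4}+\sqrt{\frac mn}+n^{-1/3}+\frac1{g\sqrt d}+\frac{2^{-t}}g .$$
By (11) and (15), $|U^{\mathsf T}(z+\nu^{t+1})|/n\le Cb_{t+1}2^{-t}/g$; the first bound in (11) is used when $t=0$. Lemma A2 a) now gives
$$|M^{t+1}-\gamma M^t|\le Cb_{t+1}\epsilon_t .$$

Finally, $\sum_{t<\tau}\epsilon_t\to0$. The first and last terms of $\epsilon_t$ form geometric series whose sums tend to zero. The other three are handled by (16), using $\sqrt{m/n}=\sqrt p/g$ and $g\sqrt d\ge\frac13\log n$. Hence $|\gamma^{-(t+1)}M^{t+1}-M^0|=o(b)$, and $\|r^{t+1}\|\le2\gamma|M^t|+o(b_{t+1})$, uniformly in $t$. This proves (17) at $t+1$. With (7), it also proves the lemma. □

For the nonlinear steps, define
$$F(\varsigma)=P\{\varsigma|Z|\le1\},\qquad G(\varsigma)=\sqrt{2/\pi}\,\varsigma^{-1}e^{-1/(2\varsigma^2)},\qquad G(0)=0.$$
Both functions are continuous on $[0,\infty)$.

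*Lemma 4:* Let $t$ and $a\ge cb$ be deterministic sequences, and let $\lambda\ge0$ be a constant. Suppose that $M^t=a(e_1+\lambda v+o(1))$ is likely, and that one of the following holds.

i) $ga\to\infty$. In this case put $\sigma=0$.

ii) $ga\to q\in(0,\infty)$, and $U^{\mathsf T}\nu^{t+1}/n=o(1)$ is likely. In this case put $\sigma=\sqrt{1-p_0}/q$.

Then, with $\varsigma^2=\sigma^2+\lambda^2\kappa^2$, it is likely that
$$M^{t+1}=F(\varsigma)e_1+G(\varsigma)\lambda v+o(1).$$

*Proof:* Put $w=e_1+\lambda v$, $Y=Uw$, and $\psi_\sigma(y)=E\operatorname{sgn}(y+\sigma Z)$. Since $m/na\to0$, we have $\|p\hat Wx^t/da-Y\|=o(1)$.

In case i), let $f=x^{t+1}$. Lemma A2 d) gives $\|Wx^t/da-Y\|=o(1)$.

In case ii), let $f=R(x^t)$. With $U$ and $x^t$ fixed, $((W'-p\hat W)x^t)_i/da$ is a sum of independent centered terms bounded by $m/da\to0$. Its variance tends to $\sigma^2$ by Lemma A2 c). It therefore converges in law to $\sigma Z$, uniformly in $i$ and $x^t$.

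In both cases $M^{t+1}=U^{\mathsf T}f/n+o(1)$, and for each fixed $\delta>0$,
$$\frac1n\sum_{i:\,|Y_i|\ge\delta}|f_i-\psi_\sigma(Y_i)|^2=o(1). \tag{18}$$

Let $\xi$ be uniform in $\mathbb B^m$ and independent of $w$. By (7) and the central limit theorem, $\xi\cdot w$ converges in law to $\pm1+\lambda\kappa Z$, with an independent random sign. Apply Lemma A2 e) to a Lipschitz cutoff. For $\delta\le1/4$, the proportion of indices with $|Y_i|<\delta$ is at most $C\delta+o(1)$.

Choose $\delta$ small, and then a constant $\sigma'>\sigma$ close to $\sigma$. Put $\psi=\psi_{\sigma'}$. By (18), $\|f-\psi(Y)\|$ is eventually smaller than any prescribed constant. By Lemma A2 a) and e), the same is true of $|M^{t+1}-E_\xi[\xi\psi(\xi\cdot w)]|$.

It remains to compute this expectation. Put $\varsigma'^2=\sigma'^2+\lambda^2\kappa^2$. The first component tends to $E\psi(1+\lambda\kappa Z)=F(\varsigma')$. Since $\psi''$ is bounded, component $\beta\ge2$ equals
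$$\lambda v_\beta E_\xi\psi'(\xi\cdot w)+O(v_\beta^2).$$
Here $E_\xi\psi'(\xi\cdot w)\to G(\varsigma')$, and $\sum_\beta v_\beta^4\to0$ by (7). Letting $\sigma'$ decrease to $\sigma$ proves the lemma. □

We now assemble the three parts. Along a subsequence, $gb$ has a limit in $[0,\infty]$.

If the limit is positive, apply Lemma 4 with $t=0$, $a=b$, and $\lambda=1$. When the limit is finite we have $b\to0$, so (11) supplies the hypothesis of case ii).

If the limit is zero, then $p\le Kg^2b^2\to0$ and Lemma 3 applies. Let $\tau'$ be the first time at which $gb_{\tau'}\ge1$, and pass to a subsequence along which $gb_{\tau'-1}$ converges. Put $\tau=\tau'$ if that limit is zero, and $\tau=\tau'-1$ otherwise. Along a further subsequence,
$$\tau\ge1,\qquad gb_{\tau-1}\to0,\qquad gb_\tau\to q\in(0,\infty].$$
By Lemma 3, we may apply Lemma 4 with $t=\tau$, $a=b_\tau$, and $\lambda=1$. Indeed, if $q<\infty$, then (11) gives
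$$|U^{\mathsf T}\nu^{\tau+1}|/n\le Cgb_\tau(2/\gamma)^\tau\to0 .$$

After this application of Lemma 4, the amplitude $a=F(\varsigma)$ is a positive constant. Case i) therefore applies at any fixed number of further steps. Each such step replaces $\varsigma=\lambda\kappa$ by $\varsigma G(\varsigma)/F(\varsigma)$. For $\varsigma>0$ and $h=1/\varsigma$,
$$\frac{F(\varsigma)}{G(\varsigma)}=\frac1h\int_0^he^{(h^2-y^2)/2}\,dy\ge1+\frac1{3\varsigma^2}.$$
The successive values of $\varsigma$ thus decrease to zero, and $F(\varsigma)$ tends to one. After a bounded number of steps, it is likely that $M_1^t\ge1-2\delta_0$. The state is then within distance $\delta_0n$ of $u^1$, at a time $t\le t_n/2$, and Theorem 1 completes the proof. □

## IV. Conclusion

In the directed model, and within the load condition (3), random loss of links limits recall from probes satisfying (6) only by limiting stability. With high probability, the network reaches the same fixed point from the probe as it would from the memory itself.

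Two questions remain open here. First, for growing $m$ there is a gap between the necessary condition $b^2n\ge(2-o(1))\log m$ and the sufficient condition (6). Second, Lemma 2 uses the independence of the rows of $\pi$, so our proof does not cover symmetric deletion of links.

## Appendix A: Large Deviations

The inequalities of Hoeffding, Bernstein, and McDiarmid, and the usual bounds on nets, can be found in [13], [14]. We also use the following known results.

*Lemma A1:*

a) [13, Theorem 4.6.1] Let $B$ be a $k\times m$ matrix of independent random signs, and put $\delta=(\sqrt m+y)/\sqrt k$ for $y\geq0$. With probability at least $1-2e^{-y^2}$, we have $|B^{\mathsf T}B/k-I|\le C\max(\delta,\delta^2)$.

b) [15, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation] Let $B$ be an $n\times n$ matrix with independent centered entries bounded by $\sigma_*$. If the variances in each row and each column sum to at most $\sigma^2$, then $P\{|B|>C\sigma+y\}\le2ne^{-cy^2/\sigma_*^2}$ for $y\geq0$.

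c) (Marcinkiewicz–Zygmund and Markov) Let $Y_1,\dots,Y_k$, $k\le n$, be independent and identically distributed, with $E|Y_j|^q\le C_qy^q$ for all $q\ge2$. Then $P\{|\sum_j(Y_j-EY_j)|>yn^{2/3}\}\le C_q'n^{-q/6}$ for all $q\ge2$.

d) (Symmetrization and the finite maximal inequality [14]) Let $\Delta_1,\dots,\Delta_n$ be independent and centered. If $f$ ranges over $N$ fixed vectors in $[-1,1]^n$, then
$$E\max_f\Big|\sum_i\Delta_if_i\Big|\le2\sqrt{2\log2N}\,\Big(\sum_iE\Delta_i^2\Big)^{1/2}.$$

*Lemma A2:* Under (4), statements a)–d) hold with probability $1-O(n^{-2})$. So does e), for each fixed $\psi$ and $D$.

a) $|U^{\mathsf T}U/n-I|\le C\sqrt{(m+\log n)/n}$. In particular, $\|Uw\|\le2|w|$ and $|U^{\mathsf T}y|/n\le2\|y\|$.

b) For every nonempty $S\subseteq[n]$, the submatrix $U_S$ with rows in $S$ satisfies $|U_S|^2\le C(m+|S|\log(en/|S|))$.

c) For every $i$, we have $\max_j|\hat w_{ij}|\le C\sqrt{m\log n}$, $\ \sum_j\hat w_{ij}^2=(1+O(n^{-1/3}))nm$, and $\sum_j\hat w_{ij}^6\le Cnm^3$.

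d) $|W-p\hat W|\le C\sqrt{dm}$.

e) Let $\psi$ be bounded and Lipschitz, and let $\xi$ be uniform in $\mathbb B^m$. Uniformly in $|w|\le D$, the averages $n^{-1}\sum_i\psi(\xi_i\cdot w)$ and $n^{-1}\sum_i\xi_i\psi(\xi_i\cdot w)$ are within $o(1)$ of $E\psi(\xi\cdot w)$ and $E[\xi\psi(\xi\cdot w)]$, respectively.

*Proof:* Part a) is Lemma A1 a) with $y^2=2\log n$. For b), take $y^2=4k\log(en/k)$ and sum over the at most $(en/k)^k$ sets of each size $k$.

Given $\xi_i$, the weights $\hat w_{ij}$, $j\ne i$, are independent sums of $m$ random signs. Hoeffding's inequality and Lemma A1 c) therefore give c).

For d), condition on $U$ and apply Lemma A1 b) with $\sigma^2=2dm$, $\sigma_*=m$, and $y=Cm\sqrt{\log n}$. By (4), $y\le C\sqrt{dm}$.

For e), fix $w$ and a unit vector $w'$. The terms $\psi(\xi_i\cdot w)$ and $(\xi_i\cdot w')\psi(\xi_i\cdot w)$ are uniformly subgaussian, so a deviation of size $\delta$ in either average has probability at most $2e^{-c\delta^2n}$. For fixed $\delta$, nets for $w$ and $w'$ have $e^{O(m)}=e^{o(n)}$ points. The averages and their expectations are Lipschitz in $w$, by a) and the Cauchy–Schwarz inequality. Take a union bound and let $\delta$ tend to zero slowly. □
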